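# A Short Proof of the Scale-Free MADGRAD Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Manjunath's regret bound for MADGRAD without momentum, which assumes neither bounded gradients nor a bounded domain. The proof telescopes one scalar inequality and uses no Fenchel conjugates, gradient clipping or imported regret lemma. The bound is false as originally printed, so we prove a corrected statement and show by counterexample that each correction is needed. We retain the original constants $3/2$ and $2$, and we remove one factor and one entire term.

## 1 Introduction

MADGRAD (Defazio and Jelassi [2021]) is a weighted dual averaging method in which a cube root replaces the square root of AdaGrad (Duchi et al. [2011]). Its original analysis inserts a known gradient bound into the denominator of the update. The main theorem of (Manjunath) aims to remove that bound by treating the method without momentum as Follow the Regularized Leader (FTRL). The difficulty is that each step size is fixed before the next gradient, which may be enormous, is seen.

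Manjunath's argument is the only one we know for this bound. It adapts the analysis of square-root FTRL in (Orabona and Pál [2015, 2018]), and uses properties of Fenchel conjugates, a dual regret lemma, two estimates of a Bregman divergence and two summation lemmas. Other approaches to the difficulty change the algorithm, by clipping gradients (Cutkosky [2019]), skipping updates (Orseau and Hutter [2021]) or adding a quadratic penalty (Zhao et al. [2026]). A self-contained proof for unmodified, one-dimensional square-root FTRL, related to the clipping technique, appears in (Ahn et al. [2024], Appendix A).

Our proof rests on one observation. The new curvature of the regularizer is the old curvature plus an increment, so one of these two is at least half of it. Completing a square against the larger one gives the step size that already includes the new gradient. If the increment is larger, one linear term remains. In that case the largest gradient seen has at least doubled, so these terms telescope.

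Several ingredients are borrowed. The primal decomposition of FTRL regret is standard (McMahan [2017], Orabona [2019]). Growth of the regularizer is used to offset stability terms in (Jacobsen and Cutkosky [2022]). Charging large gradients to a running maximum, and the final Cauchy–Schwarz step, come from Orabona and Pál. A penalty of the form "largest iterate times largest gradient" appears in (Cutkosky [2019]).

Section 2 defines the algorithm. Section 3 corrects the statement and proves it.

## 2 Algorithm Details

Fix a closed convex set $K\subseteq\mathbb R^D$, an initial point $x_0\in K$, and weights $0<\lambda_1\le\dots\le\lambda_T$. A constant learning rate $\gamma$ corresponds to $\lambda_t=\gamma\sqrt t$. For arbitrary vectors $g_1,\dots,g_T\in\mathbb R^D$ and each coordinate $d$, put

$$L_t=\sum_{i=1}^t\lambda_ig_i,\qquad V_{t,d}=\sum_{i=1}^t\lambda_ig_{i,d}^2,\qquad r_{t,d}=V_{t,d}^{1/3},\qquad M_{t,d}=\max_{i\le t}\sqrt{\lambda_i}\,|g_{i,d}|.$$

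All four are zero at $t=0$. The iterates are $x_1=x_0$ and

$$x_{t+1}\in\operatorname*{argmin}_{x\in K}F_t(x),\qquad F_t(x)=\langle L_t,x\rangle+\frac12\sum_{d=1}^Dr_{t,d}(x_d-x_{0,d})^2.$$

For $K=\mathbb R^D$ this is MADGRAD with no momentum and $\epsilon=0$:

$$x_{t+1,d}=x_{0,d}-\frac{L_{t,d}}{r_{t,d}},\qquad\text{with }0/0=0.$$

We call $K$ a *box* if it is a product of closed, possibly unbounded, intervals. In particular $\mathbb R^D$ is a box. On a box, each coordinate of the formula above is projected onto its interval. On other sets we assume that the minimizers exist, so that the algorithm is defined.

The regret is $\mathrm{Regret}_T(u)=\sum_{t=1}^T\langle g_t,x_t-u\rangle$. It bounds $\sum_t(f_t(x_t)-f_t(u))$ whenever $g_t$ is a subgradient of a convex loss $f_t$ at $x_t$.

## 3 Theory

In our notation, Theorem 1 of (Manjunath) asserts that $\mathrm{Regret}_T(u)$ is at most

$$\sum_{d=1}^D\left[\frac{u_d-x_{0,d}}{2V_{T,d}^{1/3}}+\frac32V_{T,d}^{2/3}+2\sqrt{T-1}\,V_{T-1,d}^{2/3}(1+B_d)M_{T,d}+E_d\right],\tag{1}$$

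where

$$B_d=\min_{t\le T}\big(\sqrt{\lambda_t}|g_{t,d}|\big)^{4/3},\qquad E_d=2\sqrt[3]{1+(1+B_d)^2}\,\Big(\sum_{t=1}^T\lambda_t^{3/2}|g_{t,d}|^3\Big)^{1/2}.$$

Two algebraic slips enter this formula. The first term is meant to be the final regularizer evaluated at $u$, but the cube root has been inverted and the square lost. In the third term, $V^{1/2}/V^{1/3}$ has been simplified to $V^{2/3}$ instead of $V^{1/6}$. With these repaired, the claimed bound is

$$\sum_{d=1}^D\left[\frac{(u_d-x_{0,d})^2}{2}V_{T,d}^{1/3}+\frac32V_{T,d}^{2/3}+2\sqrt{T-1}\,V_{T-1,d}^{1/6}(1+B_d)M_{T,d}+E_d\right].\tag{2}$$

The claim also needs normalized weights, and any constraint on the iterates must be compatible with a per-coordinate argument. The next proposition justifies all four changes. It plays no part in the proof of the regret bound.

**Proposition 1.** *The regret can exceed (1), even for $K=\mathbb R$ and $\lambda_t\equiv1$. It can also exceed (2) under any one of the following conditions:*

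1. *The first term is replaced by that of (1), with or without a square in the numerator.*
2. *The exponent $1/6$ is replaced by $2/3$.*
3. *The weight $\lambda_1$ may be arbitrarily small.*
4. *The iterates may be constrained to a set that is not a box.*

*Proof.* See A.2. □

### 3.1 Proof of the Regret Bound

The only lemma we need concerns one coordinate in one round.

**Lemma 1.** *Let $a,x,y\in\mathbb R$ and $r,m\ge0$, with $m^2\le r^3$. Put $s=(r^3+a^2)^{1/3}$ and $m'=\max\{m,|a|\}$. Then*

$$a(x-y)-\frac r2(x-y)^2-\frac{s-r}2y^2\le\frac32(s^2-r^2)+2|x|(m'-m).$$

*Proof.* See A.1. □

**Theorem 1.** *Let $K$ be any closed convex set containing $x_0$, and let $X_d=\max_{t\le T}|x_{t,d}-x_{0,d}|/\sqrt{\lambda_t}$. For every $u\in K$,*

$$\mathrm{Regret}_T(u)\le\sum_{d=1}^D\left[\frac{(u_d-x_{0,d})^2}{2\lambda_1}V_{T,d}^{1/3}+\frac32V_{T,d}^{2/3}+2X_dM_{T,d}\right].\tag{3}$$

*If $K$ is $\mathbb R^D$ or any other box, then*

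$$\mathrm{Regret}_T(u)\le\sum_{d=1}^D\left[\frac{(u_d-x_{0,d})^2}{2\lambda_1}V_{T,d}^{1/3}+\frac32V_{T,d}^{2/3}+2\sqrt{T-1}\,V_{T-1,d}^{1/6}M_{T,d}\right].\tag{4}$$

*Proof.* Translate so that $x_0=0$, and let $P_t=F_t(u)-F_t(x_{t+1})$. Then $P_t\ge0$, $P_0=0$, and

$$P_t-P_{t-1}=(F_t-F_{t-1})(u)-(F_t-F_{t-1})(x_{t+1})-\big[F_{t-1}(x_{t+1})-F_{t-1}(x_t)\big].$$

Since $x_t$ minimizes $F_{t-1}$ over the convex set $K$, we have $\langle\nabla F_{t-1}(x_t),x_{t+1}-x_t\rangle\ge0$. As $F_{t-1}$ is quadratic, the bracket is at least $\frac12\sum_dr_{t-1,d}(x_{t,d}-x_{t+1,d})^2$. Suppressing the index $d$ inside the sums, we obtain

$$\begin{aligned}
&\lambda_t\langle g_t,x_t-u\rangle+P_t-P_{t-1}\\
&\quad\le\sum_d\Big[\frac{r_t-r_{t-1}}2u^2+\lambda_tg_t(x_t-x_{t+1})-\frac{r_{t-1}}2(x_t-x_{t+1})^2-\frac{r_t-r_{t-1}}2x_{t+1}^2\Big]\\
&\quad\le\sum_d\Big[\frac{r_t-r_{t-1}}2u^2+\lambda_t\Big(\frac32(r_t^2-r_{t-1}^2)+2X(M_t-M_{t-1})\Big)\Big].
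\end{aligned}\tag{5}$$

The last step is Lemma 1, multiplied by $\lambda_t$, with

$$a=\sqrt{\lambda_t}\,g_t,\qquad x=\frac{x_t}{\sqrt{\lambda_t}},\qquad y=\frac{x_{t+1}}{\sqrt{\lambda_t}},\qquad r=r_{t-1},\qquad m=M_{t-1}.$$

Its hypothesis holds because $M_{t-1}^2\le V_{t-1}$.

Divide (5) by $\lambda_t$ and sum over $t$. After using $1/\lambda_t\le1/\lambda_1$ in the first term, the right side telescopes to the right side of (3). The terms in $P$ can be dropped, since

$$\sum_{t=1}^T\frac{P_t-P_{t-1}}{\lambda_t}=\frac{P_T}{\lambda_T}+\sum_{t<T}P_t\Big(\frac1{\lambda_t}-\frac1{\lambda_{t+1}}\Big)\ge0.$$

This proves (3). On a box, projection onto an interval containing $0$ cannot increase absolute value. The Cauchy–Schwarz inequality therefore gives

$$|x_{t,d}|\le\frac{|L_{t-1,d}|}{V_{t-1,d}^{1/3}}\le\Big(\sum_{i<t}\lambda_i\Big)^{1/2}V_{t-1,d}^{1/6}\le\sqrt{\lambda_t}\,\sqrt{T-1}\,V_{T-1,d}^{1/6},$$

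and (4) follows. □

### 3.2 Comparison with the Original Bound

For $\lambda_1\ge1$, inequality (4) implies (2), even with $B_d$ and $E_d$ deleted. Smaller weights cost only the factor $1/\lambda_1$ in the first term, and A.2 shows that a factor of this order is necessary. Whenever $V_{T-1,d}\ge1$, our third term is also at most the third term of (1) as printed.

The MADGRAD pseudocode in (Manjunath) has no projection. For that algorithm, (4) holds for all $u\in\mathbb R^D$, and so for comparators in any set. If the iterates themselves are constrained to a general convex set, (2) can fail, but (3) still holds.

One may also read "regret" as the weighted regret customary in dual averaging. Summing (5) without dividing by $\lambda_t$ gives

$$\sum_{t=1}^T\lambda_t\langle g_t,x_t-u\rangle\le\sum_{d=1}^D\left[\frac{(u_d-x_{0,d})^2}2V_{T,d}^{1/3}+\lambda_T\Big(\frac32V_{T,d}^{2/3}+2X_dM_{T,d}\Big)\right].$$

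On a box with $\lambda_T\le1$, this implies (2) for the weighted regret.

## 4 Conclusion

The corrected MADGRAD regret bound follows from first-order optimality, one scalar inequality and Cauchy–Schwarz. It needs no bound on the gradients or the domain. A small refinement, given in A.3, lowers the constant $2$ to its optimal value $1$. Like the original theorem, ours does not cover momentum.

## References

Kwangjun Ahn, Zhiyu Zhang, Yunbum Kook, and Yan Dai. Understanding Adam Optimizer via Online Learning of Updates: Adam is FTRL in Disguise. arXiv:2402.01567, 2024.

Ashok Cutkosky. Artificial Constraints and Lipschitz Hints for Unconstrained Online Learning. arXiv:1902.09013, 2019.

Aaron Defazio and Samy Jelassi. Adaptivity without Compromise: A Momentumized, Adaptive, Dual Averaged Gradient Method for Stochastic Optimization. arXiv:2101.11075, 2021.

John Duchi, Elad Hazan, and Yoram Singer. Adaptive Subgradient Methods for Online Learning and Stochastic Optimization. *Journal of Machine Learning Research*, 12, 2011.

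Andrew Jacobsen and Ashok Cutkosky. Parameter-free Mirror Descent. *Conference on Learning Theory*, 2022. arXiv:2203.00444.

Shashank Manjunath. A Scale-Free MADGRAD Regret Bound. Manuscript, Boston University.

H. Brendan McMahan. A Survey of Algorithms and Analysis for Adaptive Online Learning. *Journal of Machine Learning Research*, 18, 2017. arXiv:1403.3465.

Francesco Orabona. A Modern Introduction to Online Learning. arXiv:1912.13213, 2019.

Francesco Orabona and Dávid Pál. Scale-Free Algorithms for Online Linear Optimization. *Algorithmic Learning Theory*, 2015. arXiv:1502.05744.

Francesco Orabona and Dávid Pál. Scale-Free Online Learning. *Theoretical Computer Science*, 716, 2018. arXiv:1601.01974.

Laurent Orseau and Marcus Hutter. Isotuning With Applications To Scale-Free Online Learning. arXiv:2112.14586, 2021.

Yuheng Zhao, Andrew Jacobsen, Nicolò Cesa-Bianchi, and Peng Zhao. Gradient-Variation Regret Bounds for Unconstrained Online Learning. arXiv:2604.11151, 2026.

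## A Appendix

### A.1 Proof of Lemma 1

Write $\delta=a(x-y)-\frac r2(x-y)^2-\frac{s-r}2y^2$. If $s=0$, then $a=r=m=0$ and both sides of the lemma vanish. Otherwise, for every real $z$,

$$az-\frac s4z^2\le\frac{a^2}s=\frac{s^3-r^3}{s}\le\int_{r^3}^{s^3}v^{-1/3}\,dv=\frac32(s^2-r^2).\tag{6}$$

**Case 1: $r\ge s/2$.** Drop the last term of $\delta$ and apply (6) with $z=x-y$. This gives $\delta\le\frac32(s^2-r^2)$.

**Case 2: $s-r>s/2$.** Drop the middle term of $\delta$ and apply (6) with $z=-y$. This gives $\delta\le\frac32(s^2-r^2)+|a||x|$. Since $s>2r$, we have $a^2=s^3-r^3>7r^3\ge4m^2$. Hence $m'=|a|\ge2m$, and so $|a|\le2(m'-m)$. □

### A.2 Proof of Proposition 1

Take $x_0=0$. Unless stated otherwise, $K=\mathbb R$ and $\lambda_t\equiv1$. Each of the first two examples also refutes (1).

1. Let $T=1$, $g_1=c>0$ and $u=-c^{5/3}$. The regret is $c^{8/3}$. The first term of (1) is negative, and with its numerator squared it equals $c^{8/3}/2$. The other terms are $O(c^{43/18})$ as $c\to\infty$. Since $43/18<8/3$, the bound fails for large $c$.

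2. Let $T=n+1$, $g_1=\dots=g_n=c>0$, $g_T=-cn^{3/2}$ and $u=0$. Every version of the first term vanishes. Since $x_t=-c^{1/3}(t-1)^{2/3}$ for $t\le T$,
$$\mathrm{Regret}_T(0)-\frac32V_T^{2/3}\ge c^{4/3}\Big(n^{13/6}-n^{5/3}-\frac32(n+n^3)^{2/3}\Big).\tag{7}$$
Fix $n$ large enough that the right side is positive, and let $c\to0$. The last two terms of (1) are $O(c^{7/3})$ and $O(c^{3/2})$. Both are $o(c^{4/3})$, so the bound fails.

3. Let $T=1$, $\lambda_1=\lambda$ and $g_1=\lambda^{-1/2}$. Then (2) equals $u^2/2$ plus an absolute constant. Suppose its first term is multiplied by $C>0$. At $u=-1/(C\sqrt\lambda)$, the regret exceeds that term by $1/(2C\lambda)$. Hence $C$ must be at least a constant multiple of $1/\lambda$, and $C=1$ fails as $\lambda\to0$. The weighted regret needs a normalization too, since at $u=-1$ it equals $\sqrt\lambda$, which is unbounded as $\lambda\to\infty$.

4. Let $K=\{(z,Nz):z\in\mathbb R\}$ with $N\ge1$. Take $T=2$, $u=0$, $g_1=(1,N^{-3})$ and $g_2=(0,-1)$. Then $F_1(z,Nz)=(1+N^{-2})z+z^2$, so $x_{2,2}\le-N/2$ and the regret is at least $N/2$. All gradient entries lie in $[-1,1]$, so (1) and (2) stay bounded as $N\to\infty$. □

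### A.3 The Optimal Constant

The coefficient $2$ of the last term in Lemma 1, and hence in (3) and (4), can be replaced by $1$. In Case 2, put $\theta=2r/s\in[0,1)$. Since $r/2=\theta s/4$ and $(s-r)/2\ge(1-\theta)s/4$, inequality (6) gives

$$\delta\le\theta\Big[a(x-y)-\frac s4(x-y)^2\Big]+(1-\theta)\Big[ax-ay-\frac s4y^2\Big]\le\frac32(s^2-r^2)+(1-\theta)|a||x|.$$

Moreover,

$$\theta^2a^2=\frac{4r^2(s^3-r^3)}{s^2}\ge4r^2(s-r)\ge r^3\ge m^2,$$

so $(1-\theta)|a|\le m'-m$.

No coefficient below $1$ is possible in (4). In the second example of A.2 with $c=1$, we have $\sqrt{T-1}\,V_{T-1}^{1/6}M_T=n^{13/6}$, while the right side of (7) is $(1-o(1))\,n^{13/6}$ as $n\to\infty$. □
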